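# The Capacity of the Hopfield Memory with Incremental Finite-State Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract—A Hopfield memory of $n$ neurons is to learn $m$ independent random $\pm1$ vectors, one at a time, using synapses that have only $q\le n$ states. Each synapse sees the product of the two components that it joins. It may follow any update rule, randomized and time-dependent, and nothing but its state is retained. We require most of the memories to be fixed points, and we optimize over all such rules. Let $m_0=n/(2\log n)$ be the capacity of the unquantized outer-product memory. For $(\log n)^{5/2}\ll q\ll m_0^{1/2}$, the capacity is asymptotically $4\cdot3^{-5/4}\,q^{1/2}m_0^{3/4}$. For $q\gg m_0^{1/2}$ it is $m_0$. It is $n^{1/2+o(1)}$ for $q\ll\log n/\log\log n$, but at least $n^{3/4-o(1)}$ as soon as $q\gg\log n$. The same results hold for exact one-step recall from a probe with independent errors of rate $\rho<1/2$, with $m_0$ multiplied by $(1-2\rho)^2$.**

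## I. Introduction to Finite-State Learning

Hopfield's associative memory [1] stores $m$ vectors of length $n$ in the sum of their outer products. McEliece, Posner, Rodemich, and Venkatesh [2] proved that, for random vectors, most of them are fixed points up to $m\sim n/(2\log n)$. The rule is *incremental*: to learn another vector, a synapse needs only its present value and the product of two new bits.

A physical synapse has a limited number of states. It was stated in [2, Sec. X] that quantizing the finished matrix costs only a constant factor in capacity, namely $2/\pi$ for two levels (see also [3]). However, as was pointed out there, the quantized rule is no longer incremental. The exact sums must be kept somewhere else until learning is over. This leaves open how much can be learned when the quantized synapses are the only storage available.

We answer this question for synapses that work separately, see only the usual product of two bits, and know how many memories have been presented. Throughout the range $(\log n)^{5/2}\ll q\ll (n/\log n)^{1/2}$, the best $q$-state rule has capacity

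$$\gamma\sqrt q\left(\frac{n}{2\log n}\right)^{3/4},\qquad \gamma=\frac4{3^{5/4}}=1.0131\ldots\tag{1.1}$$

Here $a\ll b$ means $a/b\to0$, and logarithms are natural. The direct part uses one rule for all synapses. The converse allows a different rule at every synapse, with arbitrary real weights. We also show that the exponent of $n$ jumps from $1/2$ to $3/4$ at about $\log_2\log n$ bits per synapse.

Bounded synapses have been studied extensively, mostly through signal-to-noise ratios of time-invariant rules [4]–[6]. For stationary rules with $q$ states and weights $\pm1$, the area bound of Lahiri and Ganguli [7] limits the memory lifetime with $n$ synapses to order $q\sqrt n$. Benna and Fusi [8] obtain a nearly linear lifetime with logarithmically many variables per synapse, which amounts to at least polynomially many states. Formula (1.1) shows how much more a small synapse can do with a clock.

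The closest mathematical work concerns the *coin problem*, in which a time-varying automaton must detect the bias of $m$ coin tosses [9]–[12]. Braverman, Garg, and Zamir [12] showed that $O(\log m)$ states suffice for bias $m^{-1/3+\epsilon}$, whereas bias $m^{-1/3-\epsilon}$ needs polynomially many. That exponent underlies our exponent $3/4$, and the idea of reaching it by recursion is also theirs. Our upper bound begins by playing the variance of a distribution against its mean absolute difference, as Paterson, Peres, Thorup, Winkler, and Zwick did for the overhang problem [13]. A related potential appears in [14]. What we add is the sharp dependence on the number of states, including the constant, together with a converse that carries this constant from one synapse to exact recall by the whole network.

Section II defines the model, Section III gives two examples, and Section IV explains (1.1) informally. Section V collects known facts. Section VI contains the lemmas on a single synapse, and Section VII those on the network. The capacity theorem is in Section VIII. Sections IX and X give extensions and open problems.

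## II. Incremental Connection Rules

A *$q$-state synapse* reads signs $u^1,\dots,u^m$ and passes through states $s_0,\dots,s_m\in\{1,\dots,q\}$. The initial state has any prescribed distribution. The state $s_\mu$ is drawn from a distribution that depends only on $\mu$, $s_{\mu-1}$, and $u^\mu$. The *weight* of the synapse is $F=\phi(s_m)$, where $\phi$ is any real function.

The memories $x^1,\dots,x^m$ are independent and uniform on $\{\pm1\}^n$. A *rule* assigns a $q$-state synapse to each pair $\{i,j\}$. Its inputs are

$$u_{ij}^\mu=x_i^\mu x_j^\mu,$$

and its weight is $T_{ij}=T_{ji}$. Different synapses make their random choices independently, and $T_{ii}=0$. We shall often use the fact that, for fixed $i$, the input strings $u_{ij}$ with $j\ne i$ are independent, uniform, and independent of $(x_i^\mu)_{\mu\le m}$.

Fix $0\le\rho<1/2$. To test the memory, choose $\mu$ uniformly and present the probe $(e_jx_j^\mu)_{j\le n}$. The $e_j$ are independent signs, each equal to $-1$ with probability $\rho$. Neuron $i$ outputs

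$$\operatorname{sgn}\sum_jT_{ij}e_jx_j^\mu,\qquad \operatorname{sgn}0=+1 .$$

Let $P_e$ be the probability that the output vector differs from $x^\mu$ in any component. Given $q=q(n)$, we call $m=m(n)$ *attainable* if some sequence of rules has $P_e\to0$. For $\rho=0$, this says that with high probability all but a vanishing fraction of the memories are fixed points. Put

$$m_0=(1-2\rho)^2\frac n{2\log n}.$$

For one synapse with independent uniform inputs, we call $E[u^\mu F]$ its *signal* for memory $\mu$. Let $\Lambda(m,q)$ be the least number such that every $q$-state synapse satisfies

$$\sum_{\mu=1}^m|E[u^\mu F]|\le\Lambda(m,q)\sqrt{\operatorname{Var}F}.\tag{2.1}$$

For $q\ge2$ we have $1\le\Lambda(m,q)\le\sqrt m$, by the example $F=u^m$ and Bessel's inequality.

## III. Examples

A two-state synapse can overwrite its state by $u^\mu$ with probability $1/\mu$. Its final weight is a uniformly chosen one of its inputs. Thus $F^2=1$, and every signal is $1/m$.

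At the other extreme, a synapse with $2b+1$ states can add up its inputs and stop for good on reaching $\pm b$. Then $|F|\le b$ and $EF^2\le m$. The signal for memory $\mu$ is the probability of not having stopped earlier. By Kolmogorov's inequality, this is at least $1-m/b^2$.

The first rule will store about $\sqrt{m_0}$ memories. The second will store about $m_0$, provided that $b\gg\sqrt{m_0}$. Our main concern is the range between them.

## IV. Heuristics for the Three-Quarters Law

The input to a neuron is a sum of $n-1$ independent terms. A Gaussian approximation suggests that recall needs a signal of at least $(EF^2/m_0)^{1/2}$. By (2.1), the capacity should then solve

$$m=\Lambda(m,q)\sqrt{m_0}.\tag{4.1}$$

To estimate $\Lambda$, label each state by the expected final weight given that state. The label is a martingale. Suppose that a state has probability $p$, and that the next input moves its label by $\pm d$. This contributes $pd$ to the signal. It adds $pd^2$ to the variance of the label, and at least $p^2d$ to the mean distance between two independent labels. Both totals are bounded when $\operatorname{Var}F$ is, so $\sum(pd)^{3/2}$ is bounded. There are at most $mq$ terms, and hence $\sum pd=O((mq)^{1/3})$.

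The best constant is obtained when the label stays nearly uniform on a growing interval $[-t,t]$. Its variance is then $t^2/3$ and its mean distance is $2t/3$. As $t$ grows from 0 to 1,

$$\sum(pd)^{3/2}\approx\int_0^1\sqrt{\frac{2t}3\cdot\frac23}\,dt=\frac49 .$$

This gives $\Lambda\approx\sqrt3\,(4/9)^{2/3}(mq)^{1/3}=(\gamma^2mq)^{1/3}$, and (4.1) becomes (1.1).

Three things require proof. The first is that no other evolution of the label does better. The second is that this evolution can be imitated with $q$ states, although it involves far more than $q$ labels. The third is that a network cannot evade (4.1) through non-Gaussian noise, or through noise shared among its neurons.

## V. Preliminary Lemmas

Call a convex function $U$ on the real line a *potential* if $U(x)=|x|$ outside a bounded interval. The potentials are exactly the functions $E|Z-x|$ with $Z$ bounded and of mean zero, and the law of $Z$ is $U''/2$. This description of martingales is that of Chacon and Walsh [15]. The maximum of two potentials is a potential. Write $V(U)=EZ^2$ and $G(U)=E|Z-Z'|$, where $Z'$ is an independent copy of $Z$.

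*Lemma A:* Let $U,U_1,U_2$ be potentials, and let $\nu_1,\nu_2$ be the laws belonging to $U_1,U_2$.

a) $V(U)=\int(U(x)-|x|)\,dx$, and $G(U)\le2\sqrt{V(U)/3}$.

b) $G(U_2)-G(U_1)=\int(U_2-U_1)\,d(\nu_1+\nu_2)$.

c) $U_1\le U_2$ if and only if some mean-preserving transition kernel takes $\nu_1$ to $\nu_2$.

*Proof:* For a), take expectations in $\int(|z-x|-|x|+z\operatorname{sgn}x)\,dx=z^2$. Then apply the Cauchy–Schwarz inequality to $G(U)=2\int_0^1(2y-1)z(y)\,dy$, where $z(y)$ is the quantile function. Part b) follows from $G(U_i)=\int U_i\,d\nu_i$ and $\int U_1\,d\nu_2=\int U_2\,d\nu_1$. Part c) is the martingale coupling theorem [16]. ∎

The uniform law on $[-t,t]$ has the potential

$$W_t(x)=\frac{x^2+t^2}{2t}\quad(|x|\le t),\qquad V(W_t)=\frac{t^2}3,\qquad G(W_t)=\frac{2t}3 .$$

If mass $p$ at $z$ is divided equally between $z-d$ and $z+d$, the potential increases by the *tent*

$$p\,(d-|x-z|)_+ .\tag{5.1}$$

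The next inequality is the basis of Chang's lemma [17] on the cube.

*Lemma B:* If $y_1,\dots,y_k$ are independent uniform signs and $B$ is an event of positive probability, then $\sum_lE[y_l\mid B]^2\le2\log(1/P(B))$.

*Proof:* Put $\beta_l=E[y_l\mid B]$. By Jensen's inequality,

$$e^{\sum\beta_l^2}\le E\big[e^{\sum\beta_ly_l}\mid B\big]\le e^{\sum\beta_l^2/2}/P(B).\qquad∎$$

A deterministic synapse with weights in $\{0,1\}$ is an oblivious read-once branching program. The following is the first-level case of the Fourier bound of Chattopadhyay, Hatami, Reingold, and Tal. We use it only when $q$ is very small.

*Lemma C:* There is an absolute constant $C$ such that every $q$-state synapse with $m\ge2$ inputs and weights in $\{0,1\}$ satisfies $\sum_\mu|E[u^\mu F]|\le(C\log m)^q$.

*Proof:* See [11] for deterministic synapses. A randomized synapse is a mixture of deterministic ones. ∎

## VI. Key Lemmas for One Synapse

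*Lemma 1:* As $mq\to\infty$, $\ \Lambda(m,q)\le(1+o(1))(\gamma^2mq)^{1/3}$.

*Proof:* Normalize so that $EF=0$ and $EF^2=1/3$, and let $U_F$ be the potential of $F$. A *node* is a pair $v=(\mu,s)$. Put $p_v=P(s_{\mu-1}=s)$, and write the two values of $E[F\mid s_{\mu-1}=s,u^\mu]$ as $z_v\pm d_v$ with $d_v\ge0$. Discard the nodes with $p_vd_v=0$. Then

$$\sum_\mu|E[u^\mu F]|\le\sum_vp_vd_v.\tag{6.1}$$

Follow the potential of $E[F\mid s_\mu]$ as $\mu$ increases. At step $\mu$, first reveal $u^\mu$, for one state at a time. Each node adds its tent (5.1). Then make the random transition, which can only increase the potential. We obtain an increasing chain of potentials from $|x|$ to $U_F$.

Let $\Delta_v$ be the open region between the graphs just before and just after the tent of $v$ is added. These regions are disjoint, and $\Delta_v$ has area $a_v=p_vd_v^2$. By Lemma A b), the tent increases $G$ by at least $b_v=p_v^2d_v$. Hence

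$$\sum a_v\le\tfrac13,\qquad\sum b_v\le\tfrac23.\tag{6.2}$$

We now compare the chain with the family $W_t$. A point $(x,y)$ with $y>|x|$ lies on the graph of $W_t$ for exactly one $t$, namely

$$\tau(x,y)=y+\sqrt{y^2-x^2}.$$

Let $\alpha_v$ and $\omega_v$ be the infimum and supremum of $\min(\tau,1)$ on $\Delta_v$.

Fix $0<t<1$. Let $A$ be the area that lies above $|x|$ and below both $U_F$ and $W_t$. Then

$$\sum_{\omega_v<t}a_v\le A\le t^2/3.$$

Replace every potential in the chain by its maximum with $W_t$. The new chain starts at $W_t$ and ends at a potential of variance $1/3+t^2/3-A$. If $\alpha_v>t$, the replacement changes nothing over the base of the tent of $v$, so that tent still increases $G$ by at least $b_v$. By Lemma A a),

$$\sum_{\alpha_v>t}b_v\le\frac23\sqrt{1+t^2-3A}-\frac{2t}3\le\frac23(1-t)+\frac1t\Big(\frac{t^2}3-A\Big).$$

Consequently,

$$\sum_{\alpha_v>t}b_v+\frac1t\sum_{\omega_v<t}a_v\le\frac23-\frac t3 .$$

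Integrate this against $dt/(2\sqrt t)$ over $(0,1)$, and add the first inequality of (6.2). The result is

$$\sum_v\Big(b_v\sqrt{\alpha_v}+\frac{a_v}{\sqrt{\omega_v}}\Big)\le\frac59+\frac13=\frac89.\tag{6.3}$$

Suppose that $d_v\le\delta\le1$. Potentials are 1-Lipschitz, so $\Delta_v$ has diameter $O(\delta)$. If $\alpha_v<1$, then $\Delta_v$ lies in a fixed bounded set, and the formula for $\tau$ gives $\omega_v-\alpha_v=O(\sqrt\delta)$. If $\alpha_v=1$, the difference is zero. In both cases $\sqrt{\omega_v}-\sqrt{\alpha_v}=O(\delta^{1/4})$. Since

$$2(p_vd_v)^{3/2}=2\sqrt{a_vb_v}\le b_v\sqrt{\omega_v}+a_v/\sqrt{\omega_v},$$

we find from (6.2) and (6.3) that

$$\sum_{d_v\le\delta}(p_vd_v)^{3/2}\le\tfrac49+O(\delta^{1/4}).$$

There are at most $mq$ nodes. Apply Hölder's inequality to those with $d_v\le\delta$, and use $p_vd_v\le a_v/\delta$ for the others:

$$\sum_vp_vd_v\le(mq)^{1/3}\Big(\frac49+O(\delta^{1/4})\Big)^{2/3}+\frac1{3\delta}.$$

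Take $\delta=(mq)^{-1/6}$ and divide by $\sqrt{\operatorname{Var}F}=1/\sqrt3$. In view of (6.1), this proves the lemma. ∎

We next attain this bound. The construction resolves only a small part of the distribution of labels at any one time, and holds the rest in a few coarse states.

*Lemma 2:* Fix $\delta>0$ and let $m\to\infty$. In each case below there is, for large $m$, a $q$-state synapse with $|F|\le1$, $EF^2\le1/3$, and all $m$ signals equal to the same number $a$.

1) If $(\log m)^{5/2}\ll q\ll\sqrt m$, then $\sqrt3\,a\ge(1-\delta)(\gamma^2q/m^2)^{1/3}$.

2) If $q\gg\log m$, then $a\ge m^{-2/3-\delta}$.

*Proof:* We build an increasing sequence of convex polygons and then read it as a synapse. We use integers $Q,R$ and a real number $\beta>0$, chosen at the end, such that

$$R\to\infty,\qquad Q/R^2\to\infty,\qquad Q^2\beta\to0,\qquad\log(1/\beta)=O(\log m).\tag{6.4}$$

*Step 1: Blocks.* The line with *center* $c$ and *height* $h$ is

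$$\ell_{c,h}(x)=x^2+h-(x-c)^2.$$

It is the tangent to $y=x^2$ at $c$, raised by $h$.

A *schedule* of $N$ steps is a sequence $P_1\le\dots\le P_{N+1}$ of maxima of lines, in which each $P_\nu$ with $\nu\le N$ has $Q$ *marked corners*. A marked corner is a pair $(c,h)$ such that

$$P_\nu=\max(\ell_{c-1,h},\ell_{c+1,h})\ \text{ on }[c-1,c+1],\qquad P_{\nu+1}\ge\ell_{c,h+1}.\tag{6.5}$$

The $Q$ marked intervals $[c-1,c+1]$ must have disjoint interiors. Notice that $\ell_{c,h+1}$ is the chord of $P_\nu$ over its marked interval. The *width* of the schedule is the largest number of lines used in any $P_\nu$.

A *block* of scale $w$ and base $h$, on an interval $J$ of length $R^2w$, is a schedule with two further properties:

- Every line has center in $J$ and height at most $h+w^2$.
- Every marked interval of $P_\nu$ lies in $J$, and $P_\nu\ge x^2+h$ there.

By shifting all centers and heights, we can move a block to any other interval of the same length and any other base.

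For the first block, take $J=[0,2Q+1]$, base 0, and scale $w_0=(2Q+1)/R^2$. For $1\le\nu\le\lfloor w_0^2\rfloor$, let $P_\nu$ be the maximum of the lines $\ell_{c,\nu}$, where $c$ is either an endpoint of $J$ or an integer in $J$ with the parity of $\nu$. On $J$ we have

$$x^2+\nu-1\le P_\nu\le x^2+\nu,$$

and outside $J$ the maximum is attained by an endpoint line. Thus the sequence increases. The $Q$ integers in $[1,2Q]$ of the other parity give marked corners. This block has width $Q+2$ and has $\lfloor w_0^2\rfloor-1$ steps.

*Step 2: Stacking blocks.* The *cap* of a block is the maximum of $R^3+1$ lines of height $h+(1+R^{-2})w^2$, whose centers are equally spaced in $J$ and include its endpoints. The cap dominates every line of the block. Inside $J$ this holds because the centers are $w/R$ apart, and outside $J$ it holds because of the endpoint lines.

Arrange copies of a block in columns whose intervals are at least $2w$ apart. Within a column, use the bases

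$$0,\quad(1+R^{-2})w^2,\quad2(1+R^{-2})w^2,\quad\dots$$

Different columns may contain different numbers of blocks. Run the blocks in order of increasing base. While a block runs, take the maximum of each of its polygons with the caps of all completed blocks. Only the latest cap in each column is needed, since it dominates the earlier ones.

This does not disturb the marked corners of a running block with interval $J$ and base $h$. A cap from a lower layer has height at most $h$. A cap from the same layer has height at most $h+2w^2$, and its centers are at distance at least $2w$ from $J$. So all caps are at most $x^2+h$ on $J$.

The last polygon of each block is dominated by its cap, and may be omitted when another block follows. We obtain a single schedule containing all the steps of all the blocks. Its width exceeds that of one block by at most $R^3+1$ per column.

In particular, two columns of four blocks, exactly $2w$ apart, form a block of scale $2(1+R^{-2})w$. After $k$ repetitions we have a block with

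$$\text{scale }w_k=2^k(1+R^{-2})^kw_0,\qquad\text{width at most }Q+2+4kR^3,$$

and with $8^kQ(\lfloor w_0^2\rfloor-1)$ marked corners in all. Define its *area* to be $R^2w_k\cdot w_k^2$. The number of marked corners is $\eta_k/2$ times the area, where

$$\eta_k=\frac{2Q}{2Q+1}\cdot\frac{\lfloor w_0^2\rfloor-1}{w_0^2}\,(1+R^{-2})^{-3k}.\tag{6.6}$$

*Step 3: Following the uniform laws.* Fix a large integer $S$. There is one stage for each $t=1/S,2/S,\dots,(S-1)/S$. In stage $t$, put $d=\sqrt{\beta t}$ and change coordinates by

$$(x,y)\mapsto(d\cdot x,\ t/2+\beta y/2).$$

This multiplies areas by $\beta d/2$, and takes $y=x^2$ to the parabola of $W_t$. All lengths, heights, and centers below refer to the new coordinates.

Use the largest $k$ for which the block has length at most $t/S$. By (6.4), such a $k$ exists and is $O(\log m)$. The length is then at least $t/(3S)$. Fill $[-t,t]$ with columns of these blocks at the least permitted spacing. There are at most $6S$ columns. Make each column as tall as possible, subject to the condition that the height of its last cap is at most

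$$\frac1{2S}\Big(1-\frac{c^2}{t^2}\Big)\tag{6.7}$$

for every $c$ in its interval.

The tangent to $W_t$ with slope $\xi\in[-1,1]$ is $\xi x+t(1-\xi^2)/2$, and it touches at $c=\xi t$. Thus (6.7) ensures that all lines of the stage lie below $W_{t+1/S}$.

Run the stages in order. Throughout stage $t$, take the maximum also with $|x|$ and with the final caps of the earlier stages. These lie below $W_t$, so the marked corners survive. Every polygon is now a potential lying below $W_1$. The width of the whole schedule is at most

$$Q+O_S(R^3\log m).\tag{6.8}$$

The integral of (6.7) over $[-t,t]$ is $2t/(3S)$. The function (6.7) varies by at most $1/S^2$ across a column, and each block has height $O(t/(S^2R^4))$. The gaps between blocks take up a fraction $O(R^{-2})$. Hence, for large $m$, the blocks of stage $t$ have total area at least $(1-O(1/S))\,2t/(3S)$.

Each unit of this area supplies $\eta_k/(\beta d)$ marked corners. Summing over the stages, we obtain at least

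$$\eta\,\beta^{-3/2}\big(1-O(1/S)\big)\sum_t\frac{2\sqrt t}{3S}\ \ge\ \eta\,\beta^{-3/2}\Big(\frac49-\frac CS\Big)\tag{6.9}$$

marked corners. Here $C$ is an absolute constant and, by (6.6),

$$\eta=(1-o(1))\exp\big(-O(R^{-2}\log m)\big).$$

*Step 4: The synapse.* Suppose that (6.8) is at most $q$ and that (6.9) is at least $mQ$. Let the states before input $\mu$ be the atoms of the law with potential $P_\mu$. There are fewer than $q$ of them. Start the synapse in the law of $P_1$.

At a marked corner the slope jumps by $2\beta/d$, so the atom there has mass $\beta/d$. On input $u^\mu$, move each marked atom by $d\,u^\mu$ and leave the other atoms in place. By (5.1), this replaces each marked corner by its chord. By (6.5), the resulting potential is at most $P_{\mu+1}$. Complete the update with the mean-preserving kernel supplied by Lemma A c).

The position is a martingale. Let $F$ be its value after $m$ inputs. Since $P_{m+1}\le W_1$, we have $|F|\le1$ and $EF^2\le1/3$. Moreover,

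$$E[u^\mu F]=Q\cdot\frac\beta d\cdot d=Q\beta\qquad\text{for every }\mu .$$

For case 1), choose $R$ with $R^2\gg\log m$ and $R^3\log m\ll q$, so that $\eta\to1$. Take

$$Q=\lfloor(1-1/S)q\rfloor,\qquad\beta=\Big(\frac{4/9-2C/S}{mQ}\Big)^{2/3}.$$

Then (6.4) and both requirements of Step 4 hold, and

$$\sqrt3\,Q\beta=(1-O(1/S))(\gamma^2q/m^2)^{1/3}.$$

It suffices to take $S$ large.

For case 2), we may leave states unused and so assume that $q\le(\log m)^3$. Let $R\to\infty$ so slowly that $R^3\log m\ll q$. Take $Q=\lfloor q/2\rfloor$ and $\beta=m^{-2/3-\delta}$. Now $\eta=m^{-o(1)}$, so (6.9) again exceeds $mQ$. ∎

*Lemma 3:* For $m\ge2$, $\ \Lambda(m,q)\le\sqrt q\,(C\log m)^{q+1}$ with an absolute constant $C$.

*Proof:* For a final state $s$, put $\pi_s=P(s_m=s)$ and $l_s=\sum_\mu|E[u^\mu1_{\{s_m=s\}}]|$. If $\pi_s\le m^{-2}$, then $l_s\le m\pi_s\le\sqrt{\pi_s}$.

Otherwise, run the synapse $k=\lfloor1/\pi_s\rfloor$ times on fresh inputs, and output 1 if any run ends in $s$. This takes $q+1$ states and at most $m^3$ inputs. The sum of the absolute signals is

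$$k(1-\pi_s)^{k-1}l_s\ge l_s/(2e\pi_s).$$

By Lemma C, after enlarging $C$ we have $l_s\le\sqrt{\pi_s}(C\log m)^{q+1}$ in both cases. Finally, take $EF=0$ and use $\sum_s|\phi(s)|\sqrt{\pi_s}\le\sqrt{q\,EF^2}$. ∎

The last lemma of this section will allow us to discard noise that is shared by many neurons. For $A\subseteq\{1,\dots,m\}$, write $u^A=\prod_{\mu\in A}u^\mu$. These sets form a vector space over $\mathbb F_2$ under symmetric difference. The *pivots* of a subspace $\mathcal V$ are the largest elements of its nonempty members. There are $\dim\mathcal V$ pivots.

*Lemma 4:* Let $F$ be the weight of a $q$-state synapse, and put $r=F-E[F\mid u^A,\ A\in\mathcal V]$. Then

$$\sum_{\mu\text{ not a pivot}}|E[u^\mu F]|\le\Lambda(m,q)\sqrt{Er^2}.$$

*Proof:* For each pivot $\mu$, choose $A_\mu\in\mathcal V$ with largest element $\mu$, and put $\chi_\mu=u^{A_\mu}$. The sets $A_\mu$ form a basis of $\mathcal V$. Each $\chi_\mu$ is uniform and independent of all inputs and states before step $\mu$.

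For every value $\xi$ of the vector $\chi$, define a new $q$-state synapse. At a nonpivot step it follows the original rule. At a pivot $\mu$ it ignores its input and uses the kernel

$$P(s_\mu=\cdot\mid s_{\mu-1},\ \chi_{\le\mu}=\xi_{\le\mu}).$$

Where the condition has probability zero, it uses the original kernel averaged over the input. By induction and the independence just noted, its state at time $\mu$ has the original law of $s_\mu$ given $\chi_{\le\mu}=\xi_{\le\mu}$. Its weight therefore has variance $\operatorname{Var}(F\mid\chi=\xi)$.

Now choose $\xi$ uniformly, revealing $\xi_\mu$ at step $\mu$. The displayed kernel, averaged over $\xi_\mu$, is the original kernel averaged over $u^\mu$, whatever the past may be. So the states and the nonpivot inputs have their original joint law. Each nonpivot signal is thus the average over $\xi$ of the corresponding signals of the new synapses. Apply (2.1) to each new synapse, and then Jensen's inequality. ∎

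## VII. Key Lemmas for the Network

For a fixed neuron $i$ and memory $\mu$, put

$$\varepsilon_j=e_ju_{ij}^\mu,\qquad H=\sum_{j\ne i}\varepsilon_jT_{ij}.$$

The terms of $H$ are independent. The neuron is correct if $H>0$. It is wrong if $H\le0$ and $x_i^\mu=-1$.

*Lemma 5:* Fix $\epsilon>0$. Suppose that a $q$-state synapse has $|F|\le b$, $EF^2\le V$, and all signals at least $a>0$. If $ab=o(V)$ and $a^2m_0\ge(1+\epsilon)V$, then using it for every pair gives $P_e\to0$.

*Proof:* Each term of $H$ has mean at least $(1-2\rho)a$. By Bernstein's inequality, for large $n$,

$$P(H\le0)\le\exp\Big(-\frac{(n-1)(1-2\rho)^2a^2}{2V+4ab/3}\Big)\le n^{-1-\epsilon/2}.$$

Now sum over $i$. ∎

The converse needs more care. A large expected number of wrong components does not by itself make failure likely, because the errors could occur together.

*Lemma 6:* Fix $\epsilon>0$ and let $2\le q\le n$. If

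$$m\ge(1+\epsilon)\Lambda(m,q)\sqrt{m_0},$$

then for large $n$ every rule has $P_e\ge c(\epsilon)>0$.

*Proof:* Since $\Lambda\ge1$, we have $m\ge n^{0.4}$. Put

$$t=\sqrt{\frac{2\log n}{1+\epsilon}},\qquad\eta=(\log n)^{-4}.$$

All estimates below are uniform in the rule.

*Step 1: Memories with small signal.* Fix $i$ and write $T_j=T_{ij}$. Let $\theta\ge0$ be the least number with $\sum_jP(|T_j|>\theta)\le n^{0.1}$. Call $j$ *heavy* when $|T_j|>\theta$. Let $F_j$ be $T_j$ clipped to $[-\theta,\theta]$, and put $\sigma^2=\sum_jEF_j^2$. The minimality of $\theta$ gives

$$\sigma^2\ge n^{0.1}\theta^2.\tag{7.1}$$

Each $F_j$ is again the weight of a $q$-state synapse. Write $\hat F_j(A)=E[F_ju_{ij}^A]$.

There is a subspace $\mathcal V$ of dimension at most $4\eta^{-3}\log n$ such that

$$\sum_j\sum_{A\in\mathcal W\setminus\mathcal V}\hat F_j(A)^2\le\eta\sigma^2\quad\text{for every subspace }\mathcal W\text{ with }\dim\mathcal W\le4\eta^{-2}\log n.\tag{7.2}$$

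To find it, start with the zero subspace, and add to it any $\mathcal W$ that violates (7.2). By Bessel's inequality, this happens at most $1/\eta$ times. Put

$$r_j=F_j-E[F_j\mid u_{ij}^A,\ A\in\mathcal V],\qquad v^2=\sum_jEr_j^2\le\sigma^2.$$

For each $\mu$, let $a_j=E[\varepsilon_jF_j]$ and $\beta_j=E[\varepsilon_j\mid T_j]$. Call the pair $(i,\mu)$ *weak* if $\mu$ is not a pivot of $\mathcal V$ and

$$\Big|\sum_ja_j\Big|\le tv,\qquad\sum_jE[F_j^2\beta_j^2]\le n^{-0.2}\sigma^2,\qquad E\sum_{j\text{ heavy}}\beta_j^2\le n^{-0.2}.\tag{7.3}$$

By Lemma 4, the sum of $|\sum_ja_j|$ over nonpivot $\mu$ is at most

$$(1-2\rho)\Lambda(m,q)\sqrt n\,v\le mtv/\sqrt{1+\epsilon}.$$

So the first condition fails for at most $m/\sqrt{1+\epsilon}$ of these $\mu$.

If a value of $T_j$ has probability $\pi$, then Lemma B gives $\sum_\mu\beta_j^2\le2\log(1/\pi)$ at that value. Separate the values with $\pi<n^{-3}$, of which there are at most $nq\le n^2$ in all. Using (7.1), we obtain

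$$\sum_\mu\sum_jE[F_j^2\beta_j^2]\le7\sigma^2\log n,\qquad\sum_\mu E\sum_{j\text{ heavy}}\beta_j^2\le7n^{0.1}\log n.$$

The last two conditions in (7.3) therefore fail for only $O(n^{0.3}\log n)=o(m)$ values of $\mu$. The number of pivots is also $o(m)$.

It follows that, for some $\alpha=\alpha(\epsilon)>0$, at least $\alpha m$ memories are each weak for at least $\alpha n$ neurons.

*Step 2: A change of measure that makes one neuron fail.* Fix a weak pair. Put

$$\lambda=\frac t{\max(v,\sigma/\log n)},$$

with $\lambda=0$ if $\sigma=0$. Then $\lambda v\le t$ and $\lambda\sigma\le t\log n$, and (7.1) gives $\lambda\theta=o(1)$. Define

$$L_i=\prod_{j\ne i}L_{ij},\qquad L_{ij}=1-\lambda(\varepsilon_jr_j-a_j).$$

Since $\mu$ is not a pivot, $\{\mu\}\notin\mathcal V$, and so $E[\varepsilon_jr_j]=a_j$. Each factor thus has mean one and is uniformly $1+o(1)$. Let $\tilde P$ be the probability measure with density $L_i$. Under $\tilde P$, the terms of $H$ remain independent of one another and of the uniform sign $x_i^\mu$.

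Expansion of the logarithm shows that, under $\tilde P$, $\log L_i$ has mean at most $(1+o(1))t^2/2$ and variance $O(t^2)$. Hence

$$\tilde P(L_i>M)=o(1),\qquad M=n^{1/(1+\epsilon/2)}.\tag{7.4}$$

We claim that $\tilde P(H\le0)$ is bounded below by an absolute constant. The new conditional mean of $\varepsilon_j$ given $T_j$ is

$$\tilde\beta_j=\frac{(1+\lambda a_j)\beta_j-\lambda E[r_j\mid T_j]}{E[L_{ij}\mid T_j]},$$

so $|\tilde\beta_j|\le2|\beta_j|+o(1)$. If $j$ is heavy, then $F_j=\theta\operatorname{sgn}T_j$, and therefore $T_jr_j\ge0$. It follows that

$$(T_j-F_j)\tilde\beta_j\le2|T_j||\beta_j|\qquad(j\text{ heavy}).\tag{7.5}$$

For the clipped terms, (7.3) and $a_j^2\le E[F_j^2\beta_j^2]$ give

$$\tilde E\sum_jF_j\tilde\beta_j=\sum_ja_j-\lambda v^2+\lambda\sum_ja_j^2\le tv-\lambda v^2+o(\sigma)\le o(\sigma).$$

For the last inequality, note that $tv-\lambda v^2$ is zero if $v\ge\sigma/\log n$, and is at most $t\sigma/\log n$ otherwise.

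By (7.3), we also have $\tilde E\sum_jF_j^2\tilde\beta_j^2=o(\sigma^2)$, and this bounds the variance of $\sum_jF_j\tilde\beta_j$. Finally, $\sum_jF_j^2$ has mean $(1+o(1))\sigma^2$ and variance $O(\theta^2\sigma^2)$ under $\tilde P$. The Markov and Chebyshev inequalities now show that, with $\tilde P$-probability $1-o(1)$,

$$\sum F_j^2\ge\frac{\sigma^2}2,\qquad\sum F_j\tilde\beta_j\le o(\sigma),\qquad\sum F_j^2\tilde\beta_j^2=o(\sigma^2),\qquad\sum_{j\text{ heavy}}\beta_j^2=o(1).$$

When $\sigma=0$, the first three sums simply vanish.

Condition on weights with these properties, and put $D^2=\sum T_j^2$. If $D=0$, then $H=0$. Otherwise, by (7.5), the conditional mean of $H$ is at most $o(D)$. The centered sum $Y$ has variance

$$\sum_jT_j^2(1-\tilde\beta_j^2)=(1-o(1))D^2$$

and fourth moment $O(D^4)$. Hölder's inequality bounds the conditional mean of $|Y|$ below by a constant times $D$, and half of that mean comes from the negative part of $Y$. By the Paley–Zygmund inequality, $Y\le-cD$ with conditional probability at least $c$, for an absolute $c>0$. This proves the claim.

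Let $\mathcal E_\mu$ be the event that memory $\mu$ is not recalled exactly, and put $L_i'=L_i1_{\{L_i\le M\}}$. The claim, the independence of $x_i^\mu$, and (7.4) give

$$E[L_i'1_{\mathcal E_\mu}]\ge c_0\tag{7.6}$$

for an absolute $c_0>0$.

*Step 3: Two neurons.* Let $(i,\mu)$ and $(k,\mu)$ be weak, with $i\ne k$. We restore the neuron subscripts and show that $E[L_iL_k]\le13$.

The factors $L_{ik}$ and $L_{ki}$ are each at most 2. Condition on the $i$th and $k$th components of all the memories, and put $y=u_{ik}$. The pairs $(L_{ij},L_{kj})$ with $j\ne i,k$ are then independent. Since $u_{kj}^\nu=u_{ij}^\nu y^\nu$ for every $\nu$, the conditional mean of $L_{ij}L_{kj}$ is

$$1+\lambda_i\lambda_k\Big(y^\mu\sum_A\hat r_{ij}(A)\hat r_{kj}(A)y^A-a_{ij}a_{kj}\Big).$$

By (7.3), $\lambda_i\lambda_k\sum_j|a_{ij}a_{kj}|=o(1)$. Therefore

$$E[L_iL_k]\le(4+o(1))\,E\exp\big(\lambda_i\lambda_k|K(y)|\big),\tag{7.7}$$

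where

$$K(y)=\sum_A\kappa_Ay^A,\qquad\kappa_A=\sum_{j\ne i,k}\hat r_{ij}(A)\hat r_{kj}(A).$$

We have $\sum_A|\kappa_A|\le v_iv_k$, so the exponential in (7.7) never exceeds $e^{t^2}\le n^2$.

Let $B$ be any event of probability at least $n^{-2}$. Linearly independent sets $A$ give independent signs $y^A$. So, by Lemma B, the sets with $|E[y^A\mid B]|\ge\eta$ span a space $\mathcal W$ of dimension at most $4\eta^{-2}\log n$.

The coefficients $\hat r_{ij}$ vanish on $\mathcal V_i$ and agree with $\hat F_{ij}$ elsewhere, and likewise for $k$. Thus (7.2) gives $\sum_{A\in\mathcal W}|\kappa_A|\le\eta\sigma_i\sigma_k$. The sets outside $\mathcal W$ contribute at most $\eta v_iv_k$ to $|E[K\mid B]|$, and so

$$|E[K\mid B]|\le2\eta\sigma_i\sigma_k.$$

It follows that each of the events $K>2\eta\sigma_i\sigma_k$ and $K<-2\eta\sigma_i\sigma_k$ has probability less than $n^{-2}$. Off these events, the exponent in (7.7) is $O(\eta\log^3n)=o(1)$. Hence $E[L_iL_k]\le(4+o(1))(3+o(1))\le13$.

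*Step 4: Conclusion.* Suppose that $\mu$ is weak for at least $\alpha n$ neurons, and let $Z$ be the average of their $L_i'$. Since $E[(L_i')^2]\le M=o(n)$, Step 3 gives $EZ^2\le14$ for large $n$. By (7.6) and the Cauchy–Schwarz inequality,

$$P(\mathcal E_\mu)\ge c_0^2/14 .$$

This holds for at least $\alpha m$ memories, so $P_e\ge\alpha c_0^2/14$. ∎

## VIII. The Capacity Theorem

*Theorem:* Consider the model of Section II, with $0\le\rho<1/2$ and $0<\epsilon<1/4$ fixed, and with $2\le q=q(n)\le n$. Let $m_0=(1-2\rho)^2n/(2\log n)$ and $\gamma=4\cdot3^{-5/4}$.

1) If $(\log n)^{5/2}\ll q\ll\sqrt{m_0}$, then

$$m\le(1-\epsilon)\,\gamma\,q^{1/2}m_0^{3/4}$$

is attainable. For any $q$, no $m\ge(1+\epsilon)\,\gamma\,q^{1/2}m_0^{3/4}$ is attainable.

2) If $q\gg\sqrt{m_0}$, then $m\le(1-\epsilon)m_0$ is attainable. For any $q$, no $m\ge(1+\epsilon)m_0$ is attainable.

3) If $q\gg\log n$, then $m\le n^{3/4-\epsilon}$ is attainable.

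4) For any $q$, $m\le(1-\epsilon)\sqrt{m_0}$ is attainable. If $q\ll\log n/\log\log n$, no $m\ge n^{1/2+\epsilon}$ is attainable.

In every direct statement, all synapses can use the same update rule.

*Proof:* In the direct statements we may take $m$ as large as is allowed. Indeed, a synapse designed for more memories can generate the missing inputs at random during its last update. We check the hypotheses of Lemma 5 in each case.

In case 1), $q^2/m$ has order $(q^2/m_0)^{3/4}$ and tends to zero. Lemma 2, part 1), applies with $V=1/3$, $b=1$, and a lower bound $a=o(1)$ on the signals. It gives

$$a^2m_0/V\ge(1-\delta)^2(\gamma^2q/m^2)^{2/3}m_0\ge(1-\delta)^2(1-\epsilon)^{-4/3}.$$

The right side exceeds 1 when $\delta$ is small.

In case 2), use the stopped counter of Section III with $\sqrt m\ll b\ll m$ and $2b+1\le q$. Then $a=1-o(1)$ and $V=m$.

In case 3), use Lemma 2, part 2). For small $\delta$, we have $m^{-4/3-2\delta}m_0\to\infty$.

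In case 4), use the two-state synapse of Section III, for which $a=1/m$ and $V=b=1$.

The converses all follow from Lemma 6. In case 1), Lemma 1 gives

$$\frac m{\Lambda(m,q)}\ge(1-o(1))\Big(\frac{m^2}{\gamma^2q}\Big)^{1/3}\ge(1-o(1))(1+\epsilon)^{2/3}\sqrt{m_0}.$$

In case 2), use $\Lambda\le\sqrt m$. In case 4), we have $q\ll\log m/\log\log m$, so Lemma 3 gives $\Lambda=m^{o(1)}$. ∎

## IX. Extensions

*Iterated recall.* A memory at which the network comes to rest must be a fixed point. The converses with $\rho=0$ therefore apply to exact convergence in any number of steps, whether synchronous or asynchronous.

*Synapses that see both bits.* Suppose that a synapse may use the pair $(x_i^\mu,x_j^\mu)$, and not just its product. Then $m\gg\Lambda(m,q)\sqrt n$ is still unattainable.

To see this, condition on $(x_i^\mu)_{\mu\le m}$. Every synapse at neuron $i$ becomes a $q$-state synapse with input $u_{ij}$. By (2.1) and Step 1 of Lemma 6, all but $o(m)$ memories satisfy $|\sum_ja_j|=o(\sigma)$ as well as the last two conditions of (7.3). For these memories, Step 2 with $\lambda=0$ bounds the conditional probability of $H\le0$ away from zero. With high probability, about half of them have $x_i^\mu=-1$, and for those $H\le0$ is an error.

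Thus seeing both bits does not change the exponents $1/2$ and $3/4$. In case 1) of the theorem, it can gain at most a factor of order $(\log n)^{3/4}$.

*Estimation with finite memory.* Let the inputs of a $q$-state automaton be independent signs with a common unknown mean. At mean zero, the Fisher information in its final state is

$$E\Big[E\Big(\sum_\mu u^\mu\ \Big|\ s_m\Big)^2\Big]=\sup_\phi\frac{\big(\sum_\mu E[u^\mu F]\big)^2}{\operatorname{Var}F}.$$

An automaton can reverse the sign of any input, so the supremum of this quantity over all automata is $\Lambda(m,q)^2$. By Lemmas 1 and 2, the largest Fisher information that a randomized time-varying $q$-state automaton can retain from $m$ tosses is asymptotically

$$\Big(\frac{16\,mq}{9\sqrt3}\Big)^{2/3},\qquad(\log m)^{5/2}\ll q\ll\sqrt m .$$

## X. Summary and Open Problems

For separate, clocked, $q$-state synapses driven by the products $x_i^\mu x_j^\mu$, the capacity for exact one-step recall of most random memories is as follows.

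| Number of states | Capacity |
|---|---|
| $2\le q\ll\log n/\log\log n$ | $n^{1/2+o(1)}$ |
| $\log n\ll q\le n^{o(1)}$ | $n^{3/4+o(1)}$ |
| $(\log n)^{5/2}\ll q\ll\sqrt{m_0}$ | $(4\cdot3^{-5/4}+o(1))\,q^{1/2}m_0^{3/4}$ |
| $\sqrt{m_0}\ll q\le n$ | $(1+o(1))\,m_0$ |

In the third range, each additional bit per synapse multiplies the capacity by $\sqrt2$. Keeping a fixed fraction of the outer-product capacity requires at least a constant times $\sqrt{m_0}$ states during learning, however coarsely the finished matrix is quantized.

Several questions remain. We have located the jump in the exponent only to within a factor $\log\log n$ in $q$, and we have not found the constant when $q$ is of order $\sqrt{m_0}$. We do not know whether synapses that see both bits obey the same sharp constant. It is also open whether several recall steps remove the dependence on $\rho$ for the synapse of Lemma 2. Finally, that synapse uses a long table of transition probabilities, shared by the whole network. A rule with the same capacity and a simple physical realization would be of interest.
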